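# A Short Proof of the $O(\sqrt n)$ Guarantee for Maximum Quadratic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Maximum Quadratic Assignment Problem we are given two non-negative $n\times n$ matrices $W$ and $D$, and seek a permutation $\pi$ maximizing $\sum_{i\ne j}w_{i,j}\,d_{\pi(i),\pi(j)}$. Nagarajan and Sviridenko obtained an $O(\sqrt n\log^2 n)$ approximation algorithm for this problem. Makarychev, Manokaran and Sviridenko removed the logarithms by rounding a linear program. We give a one-page elementary proof of the $O(\sqrt n)$ guarantee. The algorithm uses only greedy matching, sorting and swaps, and the analysis rests on one application of the Cauchy–Schwarz inequality. It is deterministic, takes $O(n^3)$ arithmetic operations, and has ratio $4\sqrt{2n}$ for symmetric matrices and $8\sqrt n$ for asymmetric ones.

For symmetric matrices of which one satisfies the triangle inequality, we also obtain the known ratio $\frac{2e}{e-1}$ without linear programming.

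*Key words:* approximation algorithms; quadratic assignment; greedy algorithms

*MSC Subject Classification:* Primary: 90C27, 68W25; Secondary: 68W20

## 1. Introduction

Quadratic assignment asks for the best way to lay one weighted graph over another. An instance is a pair of non-negative $n\times n$ matrices $W=(w_{i,j})$ and $D=(d_{i,j})$, which are symmetric unless we say otherwise. The value of a permutation $\pi$ of $[n]=\{1,\dots,n\}$ is

$$Q(\pi)=\sum_{i\ne j}w_{i,j}\,d_{\pi(i),\pi(j)}.$$

Maximizing $Q$ is the *Maximum Quadratic Assignment* problem (Max-QAP), and we write $\mathsf{Opt}$ for the maximum. A *$\rho$-approximation algorithm* runs in polynomial time and always returns a permutation of value at least $\mathsf{Opt}/\rho$.

The main theorem of Nagarajan and Sviridenko [7, Theorem 2.1] gives an $O(\sqrt n)$ approximation algorithm for 0-1 matrices and an $O(\sqrt n\log^2 n)$ approximation algorithm in general. The purpose of this paper is to prove that theorem, without the logarithmic factors, by a short direct argument.

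### 1.1 Our Results

We give a deterministic $4\sqrt{2n}$-approximation algorithm for symmetric Max-QAP. It returns the better of two permutations.

**(1)** The first repeatedly maps the heaviest remaining edge of $W$ to the heaviest remaining edge of $D$. Its value is at least $2M$, where $M$ is the sum of the products of the paired weights.

**(2)** The second aligns the vertices in order of weighted degree and then performs swaps along a matching. Its value is at least $S/(4n)$, where $S$ is the sum of the products of the aligned degrees.

The key step is the inequality $\mathsf{Opt}\le4\sqrt{MS}$, from which the guarantee is immediate. The same argument gives ratio $8\sqrt n$ for asymmetric matrices. The complete proof is in Section 2.

Two short supplements follow, both for symmetric matrices. Neither is needed for the main theorem. In Section 3 we reprove the $\frac{2e}{e-1}$ guarantee of [7] for the case where one matrix satisfies the triangle inequality, replacing its linear program by a greedy ordering. In Section 4 we show that $4\sqrt{MS}$ also bounds the Adams–Johnson relaxation [1], which recovers the $O(\sqrt n)$ bound of [6] on its integrality gap.

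### 1.2 Related Work

We know of two earlier proofs of the main theorem. Nagarajan and Sviridenko [7] first reduce to 0-1 matrices, at the cost of a factor $O(\log^2 n)$. They then combine a local search algorithm for packing common stars with a random mapping between dense subgraphs. Those subgraphs are found by approximation algorithms for vertex cover and dense $k$ subgraph. We follow their plan of bounding the geometric mean of a sparse solution and a random one.

Makarychev, Manokaran and Sviridenko [6] obtain ratio $O(\sqrt n)$, the best order known to us, by rounding the Adams–Johnson relaxation, which has $\Theta(n^4)$ variables. Their analysis separates light edges from heavy ones, decomposes fractional matchings into integral ones, and controls collisions by two probabilistic lemmas. A separate algorithm provides the derandomization. For light edges they place some of the vertices according to the LP and map others at random, and our Algorithm 2 is a form of this idea with sorting in place of the LP. The new ingredient, to our knowledge, is Lemma 2.1. It shows that a greedy matching can do the job for which both earlier proofs construct stars. As a result we need no relaxation, no classification of edges by weight, and no approximation subroutine.

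Pairing extreme entries of the two matrices and ranking vertices by row sums are familiar heuristics for quadratic assignment. The former appears, for example, in the construction phase of Li, Pardalos and Resende [5]. The book of Çela [4] gives general background.

Under the triangle inequality, Arkin, Hassin and Sviridenko [2] obtained ratio 4, which was improved to $\frac{2e}{e-1}$ in [7]. Our Section 3 combines the reduction of [7] with the classical greedy analysis of Nemhauser, Wolsey and Fisher [8].

On the negative side, for every fixed $\epsilon>0$, Max-QAP cannot be approximated within a factor better than $2^{\log^{1-\epsilon}n}$ unless NP has randomized quasi-polynomial time algorithms [6]. The special case of dense $k$ subgraph admits ratio $O(n^{1/4+\epsilon})$, due to Bhaskara et al. [3].

## 2. General Maximum Quadratic Assignment

Diagonal entries do not affect $Q$, so we set them to zero. Let $G$ and $H$ be the complete graphs on $[n]$ with weights $W$ and $D$. Denote their weighted degrees by

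$$a_i=\sum_j w_{i,j},\qquad b_p=\sum_q d_{p,q}.$$

Number the vertices of each graph so that $a_1\ge\dots\ge a_n$ and $b_1\ge\dots\ge b_n$, and put $S=\sum_i a_ib_i$. By the rearrangement inequality,

$$\sum_i a_i\,b_{\pi(i)}\le S\qquad\text{for every permutation }\pi. \tag{1}$$

### 2.1 Algorithm for Symmetric Max-QAP

**Algorithm 1 (Greedy matching).** In round $t=1,\dots,\lfloor n/2\rfloor$, choose a heaviest remaining edge $(i,j)$ of $G$ and a heaviest remaining edge $(p,q)$ of $H$. Call their weights $\alpha_t$ and $\beta_t$. Map $i$ to $p$ and $j$ to $q$, and delete these four vertices. If $n$ is odd, a last round with $\alpha_t=\beta_t=0$ maps the remaining vertex of $G$ to that of $H$ and deletes both.

Let $M=\sum_t\alpha_t\beta_t$. Since $Q$ counts each edge in both directions, the resulting permutation has value at least $2M$.

**Algorithm 2 (Random swaps).** Choose $r\in[n]$ uniformly at random. The sets $\{j,q\}$ with $j+q\equiv r\pmod n$ partition $[n]$ into blocks of size one or two. Starting from the identity permutation, swap the elements of each block of size two independently with probability $1/2$. Call the result $\sigma$.

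**PROPOSITION 2.1** *Algorithm 2 satisfies $\mathbb E[Q(\sigma)]\ge S/(4n)$.*

PROOF. Fix $i$, and fix $j,q\ne i$, allowing $j=q$. With probability $1/n$ the set $\{j,q\}$ is a block. Given this, $i$ lies in another block, so the events $\sigma(i)=i$ and $\sigma(j)=q$ are independent, and each has probability at least $1/2$. When both occur, the pair $(i,j)$ contributes $w_{i,j}d_{i,q}$ to $Q(\sigma)$. Hence

$$\mathbb E[Q(\sigma)]\ \ge\ \frac1{4n}\sum_i\sum_{j\ne i}\sum_{q\ne i}w_{i,j}\,d_{i,q}\ =\ \frac1{4n}\sum_i a_ib_i.\qquad\square$$

Next we show that $M$ and $S$ cannot both be small.

**LEMMA 2.1** $\mathsf{Opt}\le4\sqrt{MS}$.

PROOF. Let $\pi$ be an optimal permutation. Let $t(i)$ be the first round in which Algorithm 1 deletes either $i$ from $G$ or $\pi(i)$ from $H$. A round deletes at most four vertices, so each value of $t(i)$ occurs for at most four indices $i$. Therefore

$$\sum_i\alpha_{t(i)}\beta_{t(i)}\le4M. \tag{2}$$

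Charge each term of $Q(\pi)$ to its earlier endpoint, by setting

$$c_i=\sum_{j:\ t(j)\ge t(i)}w_{i,j}\,d_{\pi(i),\pi(j)}.$$

By symmetry of the matrices, $\mathsf{Opt}\le2\sum_ic_i$.

In each term of $c_i$, the vertices $i,j$ of $G$ and $\pi(i),\pi(j)$ of $H$ are all present at the start of round $t(i)$. The greedy choice thus gives $w_{i,j}\le\alpha_{t(i)}$ and $d_{\pi(i),\pi(j)}\le\beta_{t(i)}$. Using one of these bounds at a time, we get

$$c_i\le\alpha_{t(i)}\,b_{\pi(i)}\qquad\text{and}\qquad c_i\le\beta_{t(i)}\,a_i.$$

Take the geometric mean of the two, sum over $i$, and apply Cauchy–Schwarz together with (2) and (1):

$$\sum_ic_i\ \le\ \sum_i\sqrt{\alpha_{t(i)}\beta_{t(i)}}\,\sqrt{a_i\,b_{\pi(i)}}\ \le\ \sqrt{4M}\,\sqrt S. \tag{3}$$

The lemma follows. $\square$

**Derandomization.** In Algorithm 2, try all $n$ values of $r$. For each, fix the coins one at a time so that the conditional expectation of $Q(\sigma)$ never decreases. The best of the $n$ outcomes has value at least $S/(4n)$. A term of $Q(\sigma)$ depends on at most two coins, and a coin affects $O(n)$ terms, so each decision takes $O(n)$ operations. Thus Algorithm 2, like Algorithm 1, takes $O(n^3)$ operations in all.

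Let $\mathsf{Alg}$ be the value of the better of the two permutations. Then $M\le\mathsf{Alg}/2$ and $S\le4n\,\mathsf{Alg}$, so Lemma 2.1 gives $\mathsf{Opt}\le4\sqrt{2n}\cdot\mathsf{Alg}$. This proves the main theorem.

**THEOREM 2.1** *Max-QAP with symmetric non-negative matrices has a deterministic $4\sqrt{2n}$-approximation algorithm that uses $O(n^3)$ arithmetic operations and comparisons.*

**Remark.** An example from [7] shows that Lemma 2.1 is tight up to a constant. If $W=D$ is the adjacency matrix of a $\sqrt n$-regular graph, then $\mathsf{Opt}=n^{3/2}$, while $M\le n/2$ and $S=n^2$.

### 2.2 Asymmetric Maximum Quadratic Assignment

Now let $W$ and $D$ be arbitrary non-negative matrices, and regard $G$ and $H$ as directed graphs. Algorithm 1 chooses heaviest directed edges and achieves value at least $M$. Proposition 2.1 did not use symmetry, so Algorithm 2 achieves $S/(4n)$. Define $S'$ in the same way as $S$, but from the sorted column sums. Transposing both matrices leaves $Q$ unchanged, so Algorithm 2 applied to the transposes (with the vertices sorted afresh) achieves $S'/(4n)$.

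The proof of (3) did not use symmetry either. It bounds the terms $w_{i,j}d_{\pi(i),\pi(j)}$ with $t(j)\ge t(i)$ by a total of $2\sqrt{MS}$. The same argument with rows and columns interchanged bounds the terms with $t(i)\ge t(j)$ by $2\sqrt{MS'}$. If $\mathsf{Alg}$ is the best of the three values, then

$$\mathsf{Opt}\le2\sqrt{MS}+2\sqrt{MS'}\le8\sqrt n\cdot\mathsf{Alg}.$$

**COROLLARY 2.1** *Max-QAP with arbitrary non-negative matrices has a deterministic $8\sqrt n$-approximation algorithm that uses $O(n^3)$ arithmetic operations and comparisons.*

## 3. Maximum Quadratic Assignment with Triangle Inequality

Let $W$ and $D$ be symmetric, and suppose that one of them satisfies the triangle inequality. Inverting $\pi$ exchanges their roles, so we may assume it is $D$.

Renumber $H$ so that Algorithm 1 picks its edges in the order $(1,2),(3,4),\dots$. Put $\delta_p=\beta_{\lceil p/2\rceil}$ for $p\in[n]$, and $\delta_{n+1}=0$. By the greedy choice, this sequence is non-increasing and $d_{p,q}\le\delta_{\min\{p,q\}}$. Hence the auxiliary objective of [7],

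$$F(\pi)=\sum_{i\ne j}w_{i,j}\,\delta_{\min\{\pi(i),\pi(j)\}},$$

satisfies $F(\pi)\ge Q(\pi)$ for all $\pi$. The following converse is from [7, Lemma 3.1], and we include its proof.

**LEMMA 3.1** *From any permutation $\pi$ one can compute in polynomial time a permutation $\pi'$ with $Q(\pi')\ge F(\pi)/2$.*

PROOF. Let $\tau$ swap each pair $\{2t-1,2t\}\subseteq[n]$ independently with probability $1/2$. Consider $p<q$. Since $p<n$, it belongs to a pair $\{p,\bar p\}$, and $d_{p,\bar p}=\delta_p$. If $q=\bar p$, then $d_{\tau(p),\tau(q)}=\delta_p$. Otherwise, conditioned on $\tau(q)=u$, the expectation of $d_{\tau(p),\tau(q)}$ is $(d_{p,u}+d_{\bar p,u})/2$, which is at least $\delta_p/2$ by the triangle inequality. Thus $\mathbb E[Q(\tau\circ\pi)]\ge F(\pi)/2$. Fixing the coins as in Section 2.1 gives $\pi'$. $\square$

It remains to approximate the maximum of $F$. We use the fact that the greedy algorithm for coverage [8] is good for all cardinalities at once.

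**LEMMA 3.2** *One can compute in polynomial time a permutation $\sigma$ with $F(\sigma)\ge(1-1/e)\max_\pi F(\pi)$.*

PROOF. For $X\subseteq[n]$, let $f(X)$ be the sum of $w_{i,j}$ over ordered pairs with $i\in X$ or $j\in X$. By telescoping,

$$F(\pi)=\sum_{s=1}^n(\delta_s-\delta_{s+1})\,f\big(\pi^{-1}([s])\big). \tag{4}$$

Start with $X_0=\emptyset$. For $k=1,\dots,n$, form $X_k$ by adding to $X_{k-1}$ a new vertex $v$ that increases $f$ the most, and set $\sigma(v)=k$.

Let $Y$ be any set of $s$ vertices, and let $0\le k<s$. The pairs covered by $Y$ but not by $X_k$ have weight at least $f(Y)-f(X_k)$, and some vertex of $Y$ covers at least a $1/s$ fraction of their weight. Therefore

$$f(Y)-f(X_{k+1})\le(1-1/s)\big(f(Y)-f(X_k)\big).$$

After $s$ steps we have $f(Y)-f(X_s)\le(1-1/s)^sf(Y)\le f(Y)/e$. Apply this with $Y=\pi^{-1}([s])$ to each term of (4), whose coefficients are non-negative. $\square$

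Since $\max_\pi F(\pi)\ge\mathsf{Opt}$, the two lemmas recover [7, Theorem 3.1].

**THEOREM 3.1** *Max-QAP with symmetric non-negative matrices, one of which satisfies the triangle inequality, has a deterministic $\frac{2e}{e-1}$-approximation algorithm that solves no linear program.*

## 4. A Remark on the LP Relaxation

The Adams–Johnson relaxation [1], in the form used in [7], maximizes $\sum_{i,p,j,q}w_{i,j}\,d_{p,q}\,y_{i,p,j,q}$ over doubly stochastic matrices $x$ and arrays $y\ge0$ such that

$$\sum_jy_{i,p,j,q}=x_{i,p},\quad\sum_qy_{i,p,j,q}=x_{i,p},\quad\sum_iy_{i,p,j,q}=x_{j,q},\quad\sum_py_{i,p,j,q}=x_{j,q}$$

for all values of the free indices. The proof of Lemma 2.1 carries over to fractional solutions. We return to the notation of Section 2.

**PROPOSITION 4.1** *For symmetric non-negative $W$ and $D$, the relaxation has value at most $4\sqrt{MS}$.*

PROOF. Let $(x,y)$ be feasible. Let $t(i,p)$ be the first round that deletes $i$ from $G$ or $p$ from $H$. The pairs with a given value of $t(i,p)$ are covered by at most two rows and two columns of $x$, so

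$$\sum_{i,p}x_{i,p}\,\alpha_{t(i,p)}\beta_{t(i,p)}\le4M.$$

By Birkhoff's theorem $x$ is a convex combination of permutation matrices, so (1) gives $\sum_{i,p}x_{i,p}\,a_ib_p\le S$. Define

$$c_{i,p}=\sum_{(j,q):\ t(j,q)\ge t(i,p)}w_{i,j}\,d_{p,q}\,y_{i,p,j,q}.$$

The greedy choice and the first two constraints give $c_{i,p}\le x_{i,p}\,\alpha_{t(i,p)}\,b_p$ and $c_{i,p}\le x_{i,p}\,\beta_{t(i,p)}\,a_i$. As in (3), the geometric mean and Cauchy–Schwarz yield $\sum_{i,p}c_{i,p}\le2\sqrt{MS}$. Interchanging $(i,p)$ with $(j,q)$, and using symmetry and the last two constraints, gives the same bound for the remaining terms of the objective. $\square$

Thus the algorithm of Theorem 2.1 is within a factor $4\sqrt{2n}$ of the LP value, although it never solves the LP. The integrality gap is $\Omega(\sqrt n/\log n)$ by [7, Section 4], so a guarantee relative to this LP can be better by at most a logarithmic factor.
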